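# On the Value of an Expert: Incremental Gain Is the Threshold for Efficiently Learning Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When are demonstrations needed to learn to control a nonlinear system? Imitation learning is known to become easier when the expert is incrementally stable. We show that the performance certified by standard incremental stability can be learned with no expert at all. For an unknown smooth system, possibly unstable and partially observed, a model-free algorithm attains the system's *incremental gain* in polynomial time. It practices from states between a reference and the task, and every practice episode already meets the target bound. Given a model class with $q$ parameters, $\tilde O(q/\delta)$ episodes yield a policy that succeeds on a new task with probability $1-\delta$. This rate is logarithmic in the horizon, and an interactive expert cannot improve it beyond logarithms in the worst case. The threshold is exact: attaining any smaller gain can take exponentially many episodes, on systems where one demonstration suffices.

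## 1 Introduction

Imitation learning is used because learning without an expert can require exponential exploration. For continuous control, Tu, Robey, Zhang and Matni [1] identified a property that makes an expert easy to imitate: its closed loop should be incrementally stable. They proposed carrying this connection over to safe exploration and model-based reinforcement learning.

This raises a more basic question: if such an expert exists, do we need to observe it? We show that, for the performance its stability certifies, we do not. Standard incremental stability lets every trajectory be corrected after a small change of initial state. A learner can find these corrections by local experiments and compose them, with no loss in the gain.

**Related Work.**

*Imitation under stability.* The guarantees of [1] use demonstrations and known dynamics. Later work removes the need for a model by using expert derivatives [2], or action chunking and noise injection [3]. Without such help, offline errors can compound exponentially [4]. All of these methods need expert data.

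*Learning control without an expert.* Discount annealing stabilizes a nonlinear system near its equilibrium [5]. The closest algorithm to ours is that of Pfrommer et al. [6], which alternates local identification and feedback synthesis to reach an approximate stationary point of the cost. Stationarity implies stabilization for special classes [7], but not for ours (Section 4.1). Other guarantees use Gaussian process or kernel structure [8, 9]. Methods based on control contraction metrics [10] search for a certificate over the state space [11, 12]. We never construct one.

*Techniques.* Continuation is a classical planning method [13], integrating a differential feedback along a path underlies [10], and our sequence of initial states is a reverse curriculum [14]. Our feedback step draws on behavioral data-driven control [15] and control as Gaussian inference [16]. The generalization results use halving [17] and randomized rounding [18].

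**Contributions.** We define the incremental gain $\gamma_\star$ of a system, which is at most that of any expert, and prove the following.

1. Gain $\gamma_\star$ is attainable in polynomial time from input-output data, with no bad episode during learning (Theorem 4.2).
2. With a parametric model class, $2m$ episodes give failure probability $\tilde O(q/m)$ on new tasks (Theorem 4.4). An expert cannot improve this rate beyond logarithms (Theorem 4.7).
3. Exponentially many samples can be necessary if we ask for a smaller gain, weaken stability to the one-sided form of [1], or remove the curriculum (Theorem 4.6).

To our knowledge, this is the first polynomial-time guarantee for learning nonlinear control far from an equilibrium that assumes only smoothness and incremental stabilizability and detectability.

## 2 Problem Statement

Consider the unknown system
$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t),\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^d,\ y_t\in\mathbb R^{d_y}.$$
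The *record* of a trajectory is the sequence $z_t=(y_t,u_t)$. Let $\mathcal Z_\tau(\xi)$ be the closed set of records of length $\tau$ with $x_0=\xi$, and let $z_{<t}$ denote a prefix. We write $|\cdot|$ for the Euclidean norm and
$$\|z\|=\Big(\sum_t|z_t|^2\Big)^{1/2},\qquad \|z\|_1=\sum_t|z_t|.$$
Distances between records use $\|\cdot\|$. For matrices, $\|\cdot\|$ is the operator norm.

Fix a horizon $T$, a radius $R\ge1$ and a tolerance $\varepsilon\in(0,1]$. The learner knows one record $z^{\rm ref}\in\mathcal Z_T(\xi^{\rm ref})$. For regulation to an equilibrium at the origin, this is the zero sequence. A *task* is a state $\xi$ with $|\xi-\xi^{\rm ref}|\le R$.

In an *episode*, the learner chooses $s\in[0,R]$ and runs a causal output-feedback controller for at most $T$ steps from
$$\xi(s)=\xi^{\rm ref}+(s/R)(\xi-\xi^{\rm ref}).$$
The *noise level* is at most $\nu$ if every observed record of length $\tau$ lies within $\nu$ of $\mathcal Z_\tau(\xi(s))$. The noise may be adversarial.

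An episode of length $\tau$ from $x_0$ *attains gain* $\gamma$ if
$$\|z-z^{\rm ref}_{<\tau}\|_1\le\gamma\,|x_0-\xi^{\rm ref}|+\varepsilon. \tag{2.1}$$
We call the left side its *cost*. The goal is to attain a small gain from $\xi$. We do not ask the learner to reproduce a particular expert's transient. Running time counts arithmetic operations on reals.

## 3 Incremental Gain

**Definition 3.1.** The *incremental gain* $\gamma_\star$ is the least $\gamma$ with the following property. For all $\tau\le T$, all $\xi,\xi'$ and all $z\in\mathcal Z_\tau(\xi)$, some $z'\in\mathcal Z_\tau(\xi')$ satisfies
$$\|z'-z\|_1\le\gamma|\xi'-\xi|.$$

The definition involves no policy, but any incrementally stable expert bounds it.

**Proposition 3.2.** Let $z(\xi,v)$ be the length-$T$ record from $\xi$ under $u_t=\pi_\star(x_t)+v_t$. Suppose that
$$\|z(\xi,v)-z(\xi',v)\|_1\le\zeta|\xi-\xi'|\qquad\text{for all }\xi,\xi',v. \tag{3.1}$$
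Then $\gamma_\star\le\zeta$.

As in standard incremental input-to-state stability [19], both trajectories in (3.1) may carry an input. The incremental gain stability (IGS) of [1] is one-sided, since it compares a perturbed trajectory with an unperturbed one. This difference has an exponential effect on learning without an expert.

Finite gain also shows that our noise model covers process and measurement noise.

**Proposition 3.3.** If $x_{t+1}=f(x_t,u_t)+w_t$ and $y_t=h(x_t)+w'_t$, then the record lies within $\gamma_\star\sum_t|w_t|+\sum_t|w'_t|$ of $\mathcal Z_\tau(x_0)$.

### 3.1 Examples

For Lipschitz $h$, the gain is bounded independently of $T$ in each of these cases.

- $f(x,u)=f_0(x)+Bu$, and $f_0+B\pi_\star$ is a contraction in some norm for some Lipschitz $\pi_\star$. The term $Bv_t$ cancels in (3.1).
- Every trajectory can be tracked with state and input error at most $c\rho^t|\xi-\xi'|$, where $\rho<1$. This is the property that control contraction metrics are designed to certify [10].
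- A bi-Lipschitz change of variables $(x,u)\mapsto(\Phi(x),\Psi(x,u))$ makes the system linear and stabilizable.

The results below also allow $\gamma_\star$ to grow with $T$.

## 4 Algorithms and Theoretical Results

**Assumption 4.1.** For a known $L\ge1$:

(a) The maps $f,h$ and their Jacobians are $L$-Lipschitz.

(b) Any two trajectories of equal length at most $T$ satisfy $\|x-x'\|\le L(|x_0-x_0'|+\|z-z'\|)$.

(c) $\gamma_\star\le L$.

Part (b) is incremental detectability, and it is automatic when the state is observed. We assume neither controllability nor an initial stabilizing controller.

A *feedback* is a linear map of the form $(Hz)_t=u_t-K_tz_{<t}$. A *tracker* $(s,\bar z,H)$ consists of a position, a nominal record of some length $\tau$, and a feedback. To run it with *probe* $p=(\sigma,v)\in\mathbb R\times\mathbb R^{d\tau}$, start from $\xi(s+\sigma)$ and apply
$$u_t=\bar u_t+v_t+K_t(z_{<t}-\bar z_{<t}).$$
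Equivalently, $H(z-\bar z)=v$. The default probe is zero. Put $\lambda=1/(540\,dTL^{12})$.

> **Algorithm 1: Self-Cloning Continuation**, with a step $r$ that divides $R$.
> 1. Start with the length-one tracker $(0,z^{\rm ref}_{<1},H)$, where $Hz=u_0$.
> 2. While $s<R$:
>    - Run the tracker with probes $0,r\mathsf e_1,\dots,r\mathsf e_{1+d\tau}$.
>    - Let $\phi(\sigma,v)=c+\sigma g+Gv$ interpolate the records.
>    - Replace the tracker by $\mathrm{Next}(s,\phi)$.
> 3. Return the tracker.

> **Algorithm 2: $\mathrm{Next}(s,\phi)$.**
> 1. Let $\hat P$ be the orthogonal projector onto the range of $G$. Let $H_\phi$ minimize $\|H\hat P\|_F^2+\lambda\|H\|_F^2$ over feedbacks.
> 2. If $\tau<T$, return $(0,z^{\rm ref}_{<\tau+1},H_\phi^+)$, where $H_\phi^+$ appends $K_\tau=0$.
> 3. Otherwise, minimize $\|g+Gv\|_1$ over $v$ to additive accuracy $r$. Return $(s+r,\ c+r(g+Gv),\ H_\phi)$.

For $z\sim N(0,\hat P)$ we have $\|H\hat P\|_F^2=\mathbb E\sum_t|u_t-K_tz_{<t}|^2$. The feedback is therefore obtained by ridge behavior cloning of the learner's own whitened perturbations.

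Throughout, $C=(2dTL)^{k_0}$ for a sufficiently large universal constant $k_0$, and
$$r=R/\lceil CR^2/\varepsilon\rceil .$$

**Learning one task.**

**Theorem 4.2.** Suppose Assumption 4.1 holds and the noise level is at most $r^2$. Algorithm 1 uses $\mathrm{poly}(d,T,L)\,R^2/\varepsilon$ episodes and time $\mathrm{poly}(d,d_y,T,L,R,1/\varepsilon)$. The returned tracker attains gain $\gamma_\star$ from $\xi$. Every episode run during learning also attains gain $\gamma_\star$.

The algorithm needs no model class and does not know $\gamma_\star$. By Proposition 3.2, it matches the bound (3.1) of every expert, including experts that see the hidden state.

Given a simulator, it also rejects large disturbances. By Definition 3.1, the constant below is the best that can hold for all references and initial states.

**Corollary 4.3.** Suppose Assumption 4.1 holds, the state is observed, and a noiseless simulator can be started at any state. There is a causal polynomial-time controller for $x_{t+1}=f(x_t,u_t)+w_t$ such that, whenever all $|w_t|\le R$,
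$$\|z-z^{\rm ref}\|_1\le\gamma_\star\Big(|\xi-\xi^{\rm ref}|+\sum_t|w_t|\Big)+\varepsilon .$$

**Generalizing to new tasks.** Now let the reference be an equilibrium at the origin, with $h(0)=0$. Tasks are drawn from an unknown distribution $\mathcal D$ on the ball of radius $R$. The learner is told each task, and must solve a new one without practicing on it.

Suppose the system belongs to a known family $(f_\theta,h_\theta)_{\theta\in\Theta}$, where $\Theta$ is a subset of the unit ball of $\mathbb R^q$ and, for some $B\ge1$,
$$|f_\theta(x,u)-f_{\theta'}(x,u)|+|h_\theta(x)-h_{\theta'}(x)|\le B(1+|x|+|u|)\,|\theta-\theta'|. \tag{4.1}$$
This includes neural networks with bounded weights and Lipschitz activations, after rescaling $\theta$.

**Theorem 4.4.** Suppose the true system satisfies Assumption 4.1, a bound $\gamma\ge\gamma_\star$ is known, and the noise level is at most $r^2/2$. Some learner uses $m$ sampled tasks and at most $2m$ episodes, and returns a policy with
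$$\Pr\big[\text{gain }\gamma\text{ is not attained on a fresh task}\big]\le O\!\Big(\frac qm\log\frac{2BLdTR}{\varepsilon}\Big).$$
The probability is over training and the fresh task, and the constant is universal.

There is no burn-in and no structural condition on the family beyond (4.1). This learner searches a net of $\Theta$, so it is not computationally efficient. At a polynomial price in samples, generalization instead reduces to one i.i.d. regression problem.

**Proposition 4.5.** Suppose Assumption 4.1 holds and there is no noise. A randomized version of Algorithm 1 has the following property. Run it on $\xi\sim\mathcal D$ and choose one of its episodes uniformly. Let $Q$ be that episode's initial state and controller, and let $z$ be its record. For any predictor $F$, running the algorithm on a fresh task with $F$ in place of the system gives a tracker that attains gain $\gamma_\star$ on the true system, except with probability
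$$\mathrm{poly}(d,d_y,T,L,R,1/\varepsilon)\cdot\mathbb E\min\{1,\|F(Q)-z\|\}.$$

### 4.1 Necessity of the Assumptions

**Theorem 4.6.** Let $T\ge2$ and $\gamma\ge2$. There are three families of noiseless, fully observed regulation problems, indexed by unit vectors $\theta\in\mathbb R^d$, that satisfy Assumption 4.1(a,b) with $L=O(\gamma)$. In each, the task has $|\xi|=1$, an expert has cost $\sqrt2$, and one demonstration reveals $\theta$.

Let $\theta$ be uniform. Consider any learner without an expert that applies at most $k$ inputs in total, including its final episode from $\xi$. Each of the following holds with probability at least $1-ke^{-3d/8}$.

(a) *The gain cannot be improved.* In the first family $\gamma_\star\le\gamma$, and the final cost is at least $\gamma$, even with resets to arbitrary states.

(b) *One-sided stability is insufficient.* In the second family, the closed loop under $u_t=\pi_\star(x_t)+v_t$ satisfies the IGS inequality of [1],
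$$\sum_t|x_t(\xi_1,v)-x_t(\xi_2,0)|\le|\xi_1-\xi_2|+4\sum_t|v_t|.$$
The final cost is at least $T$, even with resets to arbitrary states.

(c) *The curriculum is needed.* In the third family $\gamma_\star\le\sqrt2$. If all episodes start at $\xi$, the final cost is at least $T$.

By (a), Theorems 4.2 and 4.4 cannot follow from a framework that guarantees near-optimal cost with polynomially many samples. In the family for (c), the zero input is a strict local minimum of cost $T$, so stationarity is also insufficient.

Once the target gain is at least $\gamma_\star$, an expert does not improve the worst-case rate.

**Theorem 4.7.** For $m\ge q$ and $T\ge2$, there is a family satisfying (4.1) and Assumption 4.1 with $L=O(1)$, $B=O(m^{3/2})$, $R=1$ and $\gamma_\star\le5$, for which the following holds. Give a learner $m$ sampled tasks, $m$ episodes from states of its choice, and the expert's action at every state visited in training. For some system and some $\mathcal D$, it fails to attain gain $5$ on a fresh task with probability at least $q/(15m)$.

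## 5 Conclusions and Future Work

Given a curriculum, the incremental gain separates the performance that practice alone can efficiently deliver from the performance for which demonstrations can be exponentially valuable.

Our polynomials have large degree, and the tolerated training noise is inverse polynomial. We do not claim that the algorithms are practical as stated. Two open problems are to treat nonsmooth contact dynamics and to attain the rate of Theorem 4.4 using only a regression oracle.

## A Incremental Gain Proofs

**Proof of Proposition 3.2.** Given $z\in\mathcal Z_\tau(\xi)$ with states $x_t$, put $v_t=u_t-\pi_\star(x_t)$ for $t<\tau$ and $v_t=0$ afterwards. Then $z=z(\xi,v)_{<\tau}$, and we take $z'=z(\xi',v)_{<\tau}$. ∎

**Proof of Proposition 3.3.** We show by backward induction that some exact trajectory from $x_t$ has a record within $\gamma_\star\sum_{j\ge t}|w_j|$ of $(h(x_j),u_j)_{j\ge t}$. This is clear at the last time. Given such a trajectory from $x_{t+1}$, Definition 3.1 supplies one from $f(x_t,u_t)$ within a further $\gamma_\star|w_t|$. Prepend $(x_t,u_t)$ to it. Finally, add the measurement errors. ∎

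We now describe the local structure of trajectories. Write $\mathcal Z_\tau(s)$ for $\mathcal Z_\tau(\xi(s))$, and put $\omega=|\xi-\xi^{\rm ref}|/R\le1$.

A *base* is a record $z^\circ\in\mathcal Z_\tau(s^\circ)$. Linearize the system along its trajectory. Let $\mathcal B$ be the space of records of the linearized system with zero initial state. It has dimension $d\tau$. Let $P$ be its orthogonal projector.

**Proposition A.1.** Under Assumption 4.1:

(a) From any state $a$ at any time $t<\tau$, the linearized system has a solution whose record has $\|\cdot\|_1\le\gamma_\star|a|$.

(b) For $b\in\mathcal B$, the output at time $t$ has norm at most $2L^3\|b_{<t}\|$. Some element of $\mathcal B$ with prefix $b_{<t}$ has norm at most $3L^3\|b_{<t}\|$.

(c) Let $g^\circ$ be the record from (a) with $t=0$ and $a=(\xi-\xi^{\rm ref})/R$, so that $\|g^\circ\|_1\le\gamma_\star\omega$. Put
$$\mathcal A(s)=z^\circ+(s-s^\circ)g^\circ+\mathcal B .$$
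For $z\in\mathcal Z_\tau(s)$ and $\Delta_t=|s-s^\circ|+\|(z-z^\circ)_{<t}\|$,
$$|y_t-y_t^\circ|\le2L^3\Delta_t\quad(t<\tau),\qquad \operatorname{dist}(z_{<t},\mathcal A(s)_{<t})\le2L^4\Delta_t^2\quad(t\le\tau).$$

*Proof.* (a) Apply Definition 3.1 to the tail of the base and the initial state $x_t^\circ+\beta a$. The difference of the records, divided by $\beta$, has $\|\cdot\|_1\le\gamma_\star|a|$. Take a convergent subsequence as $\beta\downarrow0$. By the chain rule, its limit is a record of the linearized system from $a$.

(b) Differentiating Assumption 4.1(b) bounds the linearized states before time $t$ by $L\|b_{<t}\|$. The state at time $t$ therefore has norm at most $2L^2\|b_{<t}\|$. This bounds the output, and (a) gives the continuation.

(c) Detectability gives $\|(x-x^\circ)_{<t}\|\le L\Delta_t$, and the output bound follows as in (b).

On this prefix, the difference of the two trajectories solves the linearized equations with Taylor remainders added. The norms of the state remainders sum to at most $L^3\Delta_t^2$, and so do those of the output remainders. Subtract $(s-s^\circ)g^\circ$, the output remainders, and the solution from (a) started at each state remainder. What remains lies in $\mathcal B_{<t}$. The last two corrections have total norm at most $(1+\gamma_\star)L^3\Delta_t^2$. ∎

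## B Feedback Toolbox

Write $a\lesssim b$ if $a\le(2dTL)^kb$ for a universal $k$. A *constant* is a number at least $1$ that is $\lesssim1$. No constant in this section depends on $C$ or $r$. Every system in this section satisfies Assumption 4.1 and has $z^{\rm ref}\in\mathcal Z_T(\xi^{\rm ref})$. Put
$$\Gamma=24L^6\sqrt{dT},\qquad\Lambda=3\Gamma^2L,\qquad\rho_0=6\Lambda\sqrt{dT}\,r.$$

### B.1 Synthesis and tracking

A feedback $H$ *stabilizes* a base if $\|H\|\le\Gamma$ and $\|b\|\le\Gamma\|Hb\|$ for all $b\in\mathcal B$. In that case, for every sequence $w$ and every $t\le\tau$,
$$\|w_{<t}\|\le\Gamma\|Hw\|+2\Gamma^2\operatorname{dist}(w_{<t},\mathcal B_{<t}). \tag{B.1}$$
To see this, take the prefix in $\mathcal B_{<t}$ nearest to $w_{<t}$. Extend it to $b\in\mathcal B$ with $(Hb)_j=0$ for $j\ge t$. By causality, $\|Hb\|\le\|Hw\|+\Gamma\|(w-b)_{<t}\|$, and (B.1) follows.

**Proposition B.1.** If $\|\hat P-P\|\le\lambda/2$, the ridge solution $H$ of Algorithm 2 stabilizes the base. Moreover, $H^+$ stabilizes every one-step extension of the base.

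*Proof.* Let $P_t$ project onto $\{b\in\mathcal B:b_{<t}=0\}$, and let $S_t$ select the input at time $t$. For $b\in\mathcal B$, the vector $b-P_tb$ is the shortest element of $\mathcal B$ with prefix $b_{<t}$. It is a linear function of that prefix, of norm at most $3L^3$ by Proposition A.1(b). Hence there is a feedback $H^\circ$ with
$$(H^\circ b)_t=S_tP_tb\quad(b\in\mathcal B),\qquad\|K_t^\circ\|\le3L^3,\qquad\|H^\circ\|_F^2\le10dTL^6.$$

The decomposition $b=\sum_t(P_t-P_{t+1})b$ is orthogonal. Its $t$-th term is the shortest extension of a prefix whose only nonzero entry is the input $S_tP_tb$. Therefore
$$\|b\|\le3L^3\|H^\circ b\|. \tag{B.2}$$

Block row $t$ of $H-H^\circ$ depends only on $z_{<t}$, so it annihilates the range of $P_t$. Block row $t$ of $H^\circ P$ is $S_tP_t$. It follows that
$$\|HP\|_F^2=\|H^\circ P\|_F^2+\|(H-H^\circ)P\|_F^2.$$
Replacing $P$ by $\hat P$ changes $\|HP\|_F^2=\operatorname{tr}(HPH^\top)$ by at most $\frac\lambda2\|H\|_F^2$, and likewise for $H^\circ$. Optimality of $H$ now gives
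$$\|(H-H^\circ)P\|_F^2+\tfrac\lambda2\|H\|_F^2\le\tfrac{3\lambda}2\|H^\circ\|_F^2\le\frac1{36L^6}.$$
Thus $\|H\|\le6L^3\sqrt{dT}$. With (B.2), we also get $\|b\|\le6L^3\|Hb\|$.

For a one-step extension, $\|H^+\|=\max\{\|H\|,1\}$. Proposition A.1(b) gives $\|b\|\le3L^3\|b_{<\tau}\|+|S_\tau b|\le19L^6\|H^+b\|$. ∎

**Proposition B.2.** Let $H$ stabilize $z^\circ\in\mathcal Z_\tau(s^\circ)$, and suppose
$$|s-s^\circ|+\|\bar z-z^\circ\|+\|v\|\le\rho\le(3\Gamma L)^{-5}.$$
If $H(z-\bar z)=v$ and $\operatorname{dist}(z,\mathcal Z_\tau(s))\le\rho^2$, then $\operatorname{dist}(z,\mathcal A(s))\lesssim\rho^2$.

*Proof.* Take $z'\in\mathcal Z_\tau(s)$ within $\rho^2$ of $z$, and define $\Delta_t$ from $z'$. Then $\|H(z'-z^\circ)\|\le2\Gamma\rho$. Apply (B.1) to $z'-z^\circ-(s-s^\circ)g^\circ$ and use Proposition A.1(c):
$$\Delta_t\le5\Gamma^2L\rho+4\Gamma^2L^4\Delta_t^2. \tag{B.3}$$
At time $t$, the input differs from that of the base by at most $\Gamma\Delta_t+2\Gamma\rho$. The output differs by at most $2L^3\Delta_t$. Hence $\Delta_{t+1}\le2\Gamma(\Delta_t+\rho)$.

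We claim that $\Delta_t\le10\Gamma^2L\rho$ for all $t$. This holds at $t=0$. If it holds at $t$, then $\Delta_{t+1}\le22\Gamma^3L\rho$. The quadratic term of (B.3) at $t+1$ is then at most $\Delta_{t+1}/2$, which proves the claim. Proposition A.1(c) with $t=\tau$ finishes the proof. ∎

### B.2 Trackers and charts

We use the following terms.

- A *vertex* is a probe $p=(\sigma,v)\in\{0,r\}^{1+d\tau}$.
- A record is *admissible* for a system, tracker and vertex if $H(z-\bar z)=v$ and $z$ is within $r^2$ of $\mathcal Z_\tau(s+\sigma)$.
- A tracker is *$\alpha$-valid* for a system if its feedback stabilizes some base with $|s-s^\circ|+\|\bar z-z^\circ\|\le\rho_0$ and $\operatorname{dist}(\bar z,\mathcal A(s))\le\alpha$.
- A *chart* at position $s$ is an affine map $\phi(\sigma,v)=c+\sigma g+Gv$ with $\|g\|\le\Lambda$ and all $d\tau$ singular values of $G$ in $[1/\Lambda,\Lambda]$.
- A vertex is *$\eta$-good* for a chart and a system if $\operatorname{dist}(\phi(p),\mathcal Z_\tau(s+\sigma))\le\eta$. The chart is *$\eta$-accurate* if more than half of the vertices are $\eta$-good.

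The next two results show that valid trackers give accurate charts, and conversely. The accuracy of the new chart does not depend on $\alpha$, so errors do not compound between stages.

**Proposition B.3.** There is a constant $C_1$ such that, if $r\le1/C_1$, every $\alpha$-valid tracker has the following properties.

(a) Every admissible record is within $C_1(\alpha+r)$ of $\bar z$. For $p=0$, it is within $C_1(\alpha+r^2)$.

(b) Let $\phi$ interpolate points within $r^2$ of admissible records at $0,r\mathsf e_1,\dots,r\mathsf e_{1+d\tau}$. Then $\phi$ is a chart. At every vertex $p$, every admissible record is within $C_1r^2$ of $\phi(p)$. In particular, all vertices are $C_1r^2$-good.

*Proof.* The restriction $H|_{\mathcal B}$ is a bijection onto $\mathbb R^{d\tau}$. Let $\ell(\sigma,v)$ be the unique point of $\mathcal A(s+\sigma)$ with $H(\ell-\bar z)=v$. The map $\ell$ is affine. Its slope in $v$ is $(H|_{\mathcal B})^{-1}$, with singular values in $[1/\Gamma,\Gamma]$. By (B.1), its slope in $\sigma$ has norm at most $2\Gamma^2L$, and $\|\ell(0)-\bar z\|\le2\Gamma^2\alpha$.

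Proposition B.2 with $\rho=2\rho_0$, followed by (B.1), puts every admissible record within $\lesssim r^2$ of $\ell(p)$. This proves (a).

It also shows that $\|\phi-\ell\|\lesssim r^2$ on all vertices, and that their slopes differ by $\lesssim r$. So $\phi$ is a chart when $r$ is small. The last claim holds because the noiseless record at each vertex is admissible. ∎

**Proposition B.4.** There is a constant $C_2$ with the following property. Let $r^2\le\eta\le r/C_2$, and let $\phi$ be an $\eta$-accurate chart at $s$. If $\tau<T$, suppose also that $s=0$ and $\|c-z^{\rm ref}_{<\tau}\|\le r$. Then:

(a) For each $\eta$-good vertex $p=(\sigma,v)$, the tracker $(s+\sigma,\phi(p),H_\phi)$ is $\eta$-valid.

(b) The tracker $\mathrm{Next}(s,\phi)$ is $C_2\eta$-valid.

(c) If $\tau=T$, its nominal record satisfies $\|\bar z-c\|_1\le\gamma_\star\omega r+C_2\eta$.

*Proof.* Take any base with $s^\circ\in\{s,s+r\}$ and $\|z^\circ-c\|\le\rho_0/2$. The exact record witnessing any good vertex qualifies. So does $z^{\rm ref}_{<\tau}$ when $\tau<T$. Define the affine map
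$$E(\sigma,v)=(I-P)\big(\phi(\sigma,v)-z^\circ-(s+\sigma-s^\circ)g^\circ\big).$$
Its norm is the distance from $\phi(\sigma,v)$ to $\mathcal A(s+\sigma)$. By Proposition A.1(c), $\|E(p)\|\lesssim\eta$ at every good vertex.

The edges of the cube in any one direction form a perfect matching. Since more than half of the vertices are good, some edge in each direction has two good endpoints. Taking differences along these edges gives
$$\|(I-P)G\|+\|(I-P)(g-g^\circ)\|\lesssim\eta/r. \tag{B.4}$$
The projectors $P$ and $\hat P$ have equal rank, so
$$\|P-\hat P\|=\|(I-P)\hat P\|\le\Lambda\|(I-P)G\|\lesssim\eta/r .$$
For large $C_2$, Proposition B.1 shows that $H_\phi$ stabilizes the base. This proves (a). With the reference as base, it also proves (b) for $\tau<T$.

Now let $\tau=T$. By the last two displays, $g^\circ-g$ is within $\lesssim\eta/r$ of the range of $G$. Thus $\min_v\|g+Gv\|_1-\gamma_\star\omega\lesssim\eta/r$, which gives (c).

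The chosen $v$ satisfies $\|g+Gv\|\le\|g\|_1+r\le2\Lambda\sqrt T$. This implies $|s+r-s^\circ|+\|\bar z-z^\circ\|\le\rho_0$ and $\|v\|\lesssim1$. Since $\bar z=\phi(r,rv)$, comparison with one good vertex through (B.4) gives $\|E(r,rv)\|\lesssim\eta$. This proves (b). ∎

## C Proofs of the Upper Bounds

Set
$$\eta_1=2C_1r^2,\qquad\eta_2=4C_1^2r^2,\qquad\alpha=C_2\eta_2,\qquad\kappa=C_1(\alpha+r^2)+r^2 .$$
All four are $\lesssim r^2$. Since $r\le\varepsilon/(CR)$, a large $C$ ensures that $r\le1/C_1$, $\eta_2\le r/C_2$, $\kappa\le r$ and $C_1(\alpha+r)\le1$.

A chart *fits* a tracker if it has the same length and position and $\|c-\bar z\|\le\kappa$. A *chain* starts with the initial tracker of Algorithm 1, and repeatedly chooses a fitting chart and applies Next. It is *complete* when it reaches $s=R$.

**Proposition C.1.** Suppose each chart of a chain is $\eta_2$-accurate for some system as in Appendix B with gain at most $\gamma$. That system may vary along the chain. Then every tracker of the chain satisfies
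$$\|\bar z-z^{\rm ref}_{<\tau}\|_1\le\gamma\omega s+\varepsilon/2 .$$
If the tracker is also $\alpha$-valid for the true system, all its admissible records attain gain $\gamma$.

*Proof.* At $s=0$, the nominal record is the reference. By Proposition B.4(c), each later step moves it by at most $\gamma\omega r+C_2\eta_2+\sqrt T\kappa$ in $\|\cdot\|_1$. There are at most $R/r$ steps, so the total excess over $\gamma\omega s$ is $\lesssim Rr$. By Proposition B.3(a), an admissible record adds $\lesssim r$. Both errors are at most $\varepsilon/2$ for large $C$. Finally, $\omega s\le|\xi(s+\sigma)-\xi^{\rm ref}|$. ∎

### C.1 Proof of Theorem 4.2

The initial tracker is $0$-valid. If the current tracker is $\alpha$-valid, Proposition B.3 shows that the measured map is a fitting, $\eta_2$-accurate chart. Proposition B.4 then makes the next tracker $\alpha$-valid. By induction, Proposition C.1 applies with $\gamma=\gamma_\star$ to all episodes and to the returned tracker.

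There are at most $T+R/r$ stages, each with at most $dT+2$ episodes. Each stage solves one ridge regression and at most one convex minimization. The latter has a Lipschitz constant and a minimizer of size $\lesssim1$, so the subgradient method reaches accuracy $r$ in polynomial time. ∎

### C.2 Proof of Corollary 4.3

Maintain an exact planned trajectory, initially the reference. At time $t$, run Algorithm 1 in the simulator with the remaining plan as reference, task $x_t$ and tolerance $\varepsilon/T$. Simulate the returned tracker to obtain a new plan, and apply its first input.

The actual state differs from the planned one by $\xi-\xi^{\rm ref}$ at time $0$ and by $w_{t-1}$ at time $t\ge1$. By Theorem 4.2, each revision changes the plan by at most $\gamma_\star$ times the norm of this difference, plus $\varepsilon/T$. Sum over the revisions. ∎

### C.3 Proof of Theorem 4.4

**The learner.** Consider the members of the family that satisfy Assumption 4.1, have gain at most $\gamma$, and have $f_\theta(0,0)=0$ and $h_\theta(0)=0$. We may assume $\gamma\le L$. Let $V$ initially be a maximal $\delta_0$-separated set of these members, with $\delta_0\le1$ fixed below. Its size is $N\le(3/\delta_0)^q$.

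A model *supports* a chart if more than three quarters of the vertices are $\eta_1$-good for that model. Given $V$ and a task, the *planner* builds a chain without running any episode. It continues as long as some fitting chart is supported by more than half of $V$. If the chain is complete, it outputs the final tracker. Otherwise it outputs the zero controller.

On each training task, let $\phi$ be the last chart, at position $s$, and let $\mathcal T$ be the last tracker. The learner runs at most two episodes.

1. If $\phi$ exists, it draws a uniform vertex $p=(\sigma,v)$ and runs $(s+\sigma,\phi(p),H_\phi)$.
2. If the chain is incomplete, it runs $\mathcal T$ with a uniform vertex as probe.

An episode is stopped after the first step at which the record differs from its nominal by more than $1$. The learner then removes from $V$ every model for which an observed record is farther than $r^2$ from that model's exact records with the same length and initial state.

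**Stopped episodes.** Suppose the tracker is $\alpha$-valid for a model and the observed record is within $r^2$ of an exact record of that model. Then the episode was not stopped. Otherwise, continuing that exact trajectory under the control law would extend the observed record to an admissible one, contradicting Proposition B.3(a).

**One model always survives.** By Propositions C.1 and B.4, applied to supporting models, all nominal records have norm $\lesssim R$ and all feedbacks have norm at most $\Gamma$. The stopping rule gives the same $\lesssim R$ bound for each observed record before its last step. The control law and Proposition A.1(c), with the zero base, cover the last step. By detectability, the exact trajectory within $r^2/2$ of the record has states and inputs of size $\lesssim R$.

By (4.1), this is a trajectory of the nearest net point with disturbances of size $\lesssim BR\delta_0$. Proposition 3.3 shows that this net point is never removed if $\delta_0=r^2/(C_3BR)$ for a suitable constant $C_3$. With this choice,
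$$\ln N=O\big(q\log(2BLdTR/\varepsilon)\big).$$

**Progress.** Each round falls into one of three cases.

*Case 1: $\phi$ exists and is not $\eta_2$-accurate for the true system.* Fix a model $M$ supporting $\phi$. With probability at least $1/4$, the vertex in the first episode is $\eta_1$-good for $M$ but not $\eta_2$-good for the true system.

Suppose $M$ survives in this event. Propositions B.4(a) and B.3(a) put the record within $C_1(\eta_1+r^2)$ of $\phi(p)$. The record is also within $r^2$ of a true one. Since $C_1(\eta_1+r^2)+r^2\le\eta_2$, the vertex is $\eta_2$-good for the true system, a contradiction. More than half of $V$ supports $\phi$, so the expected fraction removed is at least $1/8$.

Outside Case 1, $\mathcal T$ is $\alpha$-valid for the true system, by Proposition B.4(b) or because it is the initial tracker.

*Case 2: Case 1 fails and the chain is incomplete.* Proposition B.3 gives a chart $\phi'$ that fits $\mathcal T$ and predicts every true admissible record to within $C_1r^2$. The planner stopped, so at least half of $V$ does not support $\phi'$.

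For each such model, the vertex in the second episode fails to be $\eta_1$-good with probability at least $1/4$. The record is then farther than $\eta_1-C_1r^2\ge r^2$ from the model's exact records. Again the expected fraction removed is at least $1/8$.

*Case 3: Case 1 fails and the chain is complete.* The planner's output attains gain $\gamma$ by Proposition C.1.

**Conclusion.** The case is determined by $V$ and the task. Since $-\ln(1-x)\ge x$, each round in Case 1 or 2 lowers $\ln|V|$ by at least $1/8$ in conditional expectation. As $V$ is never empty, the expected number of such rounds is at most $8\ln N$.

Return the planner with the set $V$ held at the start of a uniformly chosen round. Each training task is independent of the set held when it arrives. The failure probability on a fresh task is therefore at most $8\ln N/m$. ∎

### C.4 Proof of Proposition 4.5

Put $D=(d+d_y)T$. Before interpolating, round each record to a grid of spacing $r^2/\sqrt D$ with a fresh uniform shift. The rounding error is at most $r^2$. Proposition B.3(b) and the choice of $\kappa$ allow for this, so Theorem 4.2 still holds.

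Two points $a,b$ round differently with probability at most $(D/r^2)\min\{1,\|a-b\|\}$. Couple the true run and the run against $F$ by using the same task and shifts. If $F(Q)$ and $z$ round identically in every episode of the *true* run, the two runs coincide by induction. A union bound over the polynomially many episodes finishes the proof. ∎

## D Proofs of the Lower Bounds

Let $\psi(w)=(1-4|w|^2)_+^2$. This function is $4$-Lipschitz, has a Lipschitz gradient, equals $1$ at zero, and vanishes for $|w|\ge1/2$. Let $\chi(a)=3a^2-2a^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\chi'\le3/2$.

### D.1 Proof of Theorem 4.6

(a) Take $x=(a,b)\in\mathbb R^2$, $\xi=(1,0)$, $\pi_\star(x)=a\theta$ and
$$f(x,u)=\big(0,\ (\gamma-1)[a-\chi(a)\psi(u-\theta)]\big).$$
The bracket is $1$-Lipschitz in $a$, and the state is zero from time $2$ on. Reusing the same inputs shows that $\gamma_\star\le\gamma$. If $|u_0-\theta|\ge1/2$, the cost from $\xi$ is at least $1+(\gamma-1)$.

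(b) Take $x\in\mathbb R$, $\xi=1$, $\pi_\star(x)=\chi(2x)\theta$ and
$$f(x,u)=\chi(2x-1)\big(1-\psi(u-\theta)\big).$$
The first factor vanishes unless $x>1/2$, where $\pi_\star(x)=\theta$. Hence $|f(x,\pi_\star(x)+v)|\le4|v|$, which gives the IGS inequality.

(c) Take $x\in\mathbb R$, $\xi=1$, $\pi_\star(x)=x\theta$ and
$$f(x,u)=1-\psi(u-x\theta).$$
Proposition 3.2 gives $\gamma_\star\le\sqrt2$.

In each family, the expert plays $\theta$ and reaches the origin in one step, at cost $\sqrt2$. In (b) and (c), a trajectory from $\xi$ stays at $1$ until an input satisfies $|u-\theta|<1/2$.

Compare the learner's run with its run on the system in which $\psi$ is replaced by zero. The inputs of the comparison run are independent of $\theta$. The two runs agree until some input satisfies $|u-\theta|<1/2$. In (c), this uses the fact that the comparison state is always $1$.

Such an input has $\langle\theta,u/|u|\rangle>\sqrt3/2$. A spherical cap $\{\langle\theta,w\rangle\ge t\}$ with $|w|=1$ has measure at most $e^{-dt^2/2}$ [20, Lemma 2.2]. A union bound over the $k$ inputs gives $ke^{-3d/8}$. ∎

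### D.2 Proof of Theorem 4.7

Let $W=4m$, and index the coordinate vectors of $\mathbb R^{qW}$ as $\mathsf e_{j,i}$. For $j\le q$, choose $i_j\le W$ and $\sigma_j\in\{\pm1\}$ independently and uniformly. With observed state $(a,b)\in\mathbb R^{qW}\times\mathbb R$ and a scalar input, set
$$\pi_\star(a)=\sum_{j=1}^q\sigma_j\psi(a-\mathsf e_{j,i_j}),\qquad f((a,b),u)=\big(0,\ 7(u-\pi_\star(a))\big).$$
The bumps have disjoint supports. Thus $L=O(1)$, and Proposition 3.2 gives $\gamma_\star\le\sqrt{17}$. Encode each pair $(i_j,\sigma_j)$ by one of $2W$ equally spaced points in $[0,q^{-1/2}]$. Then (4.1) holds with $B=O(W\sqrt q)$.

Let $\mathcal D$ put mass $1/(4m)$ on each state $(\mathsf e_{j,i_j},0)$ and the rest at the origin. Fix $j$. With probability at least $3/4$, its state is never sampled. Conditionally on this event, the samples are independent of $(i_j,\sigma_j)$.

Compare training with a run in which bump $j$ is deleted. Each episode visits at most one of that bump's $W$ candidate supports, because $a=0$ after the first step. With probability at least $3/4$ over $i_j$, the comparison run misses the true support, and the two runs coincide.

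In that event, the learner's first action from $(\mathsf e_{j,i_j},0)$ is independent of $\sigma_j$. With probability at least $1/2$ it has $u_0\sigma_j\le0$, and the cost is then at least $7>5+\varepsilon$. The average failure probability is therefore at least
$$q\cdot\frac1{4m}\cdot\frac34\cdot\frac34\cdot\frac12\ge\frac q{15m}.\qquad∎$$
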